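# Oblivious Dimension Reduction for k-Means from Every Johnson-Lindenstrauss Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that any random linear map that preserves the distances among k+1 points also preserves the cost of all k-means clusterings of arbitrarily many points. Distortion ε and failure probability δ on k+1 points become distortion O(ε) and failure probability O(δ log(1/ε)). The hypothesis is necessary, and nothing else is assumed about the map.

Hence every distribution satisfying the distributional Johnson-Lindenstrauss Lemma sketches k-means in $O(\varepsilon^{-2}(\log k+\log\log\frac1\varepsilon))$ dimensions. In this generality, Becchetti et al. [STOC'19] obtained $O(\varepsilon^{-6}(\log k+\log\log n)\log\frac1\varepsilon)$. Makarychev et al. [STOC'19] obtained $O(\varepsilon^{-2}\log\frac k\varepsilon)$ under an additional tail assumption.

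We also prove that, for $k\ge\ln\ln\frac1\varepsilon$, no better bound follows from the Johnson-Lindenstrauss guarantee alone. A moment assumption removes the $\log\log\frac1\varepsilon$ term. The upper bounds extend to fractional clusterings, including all feasible solutions of the standard semidefinite relaxation.

## 1 Introduction

A random d×m matrix S has the Johnson-Lindenstrauss (JL) property if, for each fixed vector x, it satisfies $\|xS\|^2=(1\pm\varepsilon)\|x\|^2$ except with a small probability γ. Dimension $m\in O(\varepsilon^{-2}\log\frac1\gamma)$ suffices [9], and many constructions add sparsity or fast multiplication. An application that needs only the JL property can use any of them.

We study this issue for Euclidean k-means. The input consists of n points, the rows of an n×d matrix A. A partition into at most k clusters costs the sum of squared distances from the points to the centroids of their clusters. We want S, drawn without knowledge of A, to preserve the cost of all partitions at once up to a factor 1±ε.

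Becchetti et al. [3] proved that $m\in O(\varepsilon^{-6}(\log k+\log\log n)\log\frac1\varepsilon)$ suffices, using the distributional JL Lemma as a black box. Makarychev, Makarychev and Razenshteyn [13] proved $m\in O(\varepsilon^{-2}\log\frac k\varepsilon)$. To our knowledge this is the best published bound that is logarithmic in k. Their theorem also requires control over how far S stretches a vector when the JL guarantee fails.

There is a simple necessary condition, noted in [13]. On k+1 points, the partition that merges one pair costs half the squared distance of that pair. So every sketch for k-means must preserve the distances among any k+1 points. Our main result is a converse (Theorem 5.7).

> Suppose that, for any fixed k+1 points, a random linear map preserves their squared distances up to 1±ε with probability 1−δ. Then, for any fixed input of any size, it preserves the cost of all k-means clusterings up to 1±O(ε) with probability 1−O(δ log(1/ε)).

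Table 1 lists the resulting dimensions. We improve on [3] in both n and ε, and on [13] in both the dimension and the hypothesis. The factor log(1/ε) in the failure probability is nearly tight: we construct JL distributions showing that it cannot be replaced by $\log^{0.99}(1/\varepsilon)$.

| Reference | Assumption on S | Target dimension |
|---|---|---|
| Folklore | JL property | $\varepsilon^{-2}\log n$ |
| Cohen et al. [5] | e.g. random signs | $\varepsilon^{-2}k$ |
| Becchetti et al. [3] | JL property | $\varepsilon^{-6}(\log k+\log\log n)\log\frac1\varepsilon$ |
| Makarychev et al. [13] | JL property and a tail bound | $\varepsilon^{-2}(\log k+\log\frac1\varepsilon)$ |
| **Corollary 5.8** | JL property | $\varepsilon^{-2}(\log k+\log\log\frac1\varepsilon)$ |
| Theorem C.1 | JL moment property | $\varepsilon^{-2}\log k$ |

*Table 1: Bounds up to constant factors, for k ≥ 2 and constant success probability. Corollary B.2 gives a lower bound matching Corollary 5.8.*

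### 1.1 Related Work

**Random Projections for k-Means.** Besides the bound in Table 1, Cohen et al. [5] obtained a (9+ε)-approximation in $O(\varepsilon^{-2}\log k)$ dimensions. They split each point into a center and a residual, as we do. The analysis in [13] uses the graph of distorted pairs and needs a failure probability per pair that is polynomially small in ε/k. It also covers k-median and other powers of the distance, which we do not treat. Charikar and Waingarten [4] used coresets to recover the same dimension for the optimal cost under Gaussian maps. Lower bounds for k+1 points follow from Larsen and Nelson [12].

**Sparse and Fast Projections.** As [13] points out, sparse and fast JL maps need not have sub-Gaussian tails. That paper treats a variant of the Ailon-Chazelle map [1] separately, with a roughly quadratic loss in dimension. Our theorem applies to all such maps directly. For example, Krahmer and Ward [11] show that a matrix with the restricted isometry property of order 40 log(4/γ) and level ε/4 gains the JL property when the input coordinates receive random signs. Therefore order $O(\log k+\log\log\frac1\varepsilon)$ and level Θ(ε) suffice for k-means.

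**Organization.** Section 2 fixes notation and Section 3 describes the approach. Section 4 decomposes the input, and Section 5 proves the main theorem. Appendix A contains two deferred proofs, Appendix B the lower bound, and Appendix C the bound under a moment assumption.

## 2 Preliminaries

Vectors are rows, $a_i$ is the ith row of A, and $y_+=\max(y,0)$. We assume 0 < ε ≤ 1/4. Hidden constants are absolute unless stated otherwise.

**Definition 2.1.** A *fractional k-clustering* is a symmetric n×n matrix P with non-negative entries, row sums 1, and $\|P\|_F^2\le k$. Its cost is
$$\mathrm{cost}(P,A)=\tfrac12\sum_{i,j}P_{ij}\|a_i-a_j\|^2=\mathrm{tr}\big(A^T(I-P)A\big).$$
We write OPT for the minimum of this cost over all fractional k-clusterings.

Given a partition, set $P_{ij}=1/|C|$ if i and j lie in the same cluster C, and $P_{ij}=0$ otherwise. Then $\|P\|_F^2$ is the number of clusters and cost(P,A) is the usual k-means cost. The definition also covers the Peng-Wei relaxation [15]. Its feasible solutions are doubly stochastic and positive semidefinite with trace k, so their eigenvalues lie in [0,1] and $\|P\|_F^2\le k$.

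**Definition 2.2.** AS is an *(ε,k)-means cost preserving sketch* of A with offset κ if $\mathrm{cost}(P,AS)+\kappa=(1\pm\varepsilon)\mathrm{cost}(P,A)$ for all partitions P into at most k clusters. The offset is 0 unless mentioned.

**Random Projections.** Put $W=SS^T-I$. A vector x is *distorted* if $|xWx^T|>\varepsilon\|x\|^2$. A pair (x,y) is *bad* if $|xWy^T|>\varepsilon\|x\|\|y\|$. Thus x is distorted exactly when (x,x) is bad.

**Definition 2.3.** A random matrix S is *(ε,γ)-JL* if every fixed vector is distorted with probability at most γ. It has the *(k+1)-point property* with parameters (ε,δ) if, for every fixed set of at most k+1 points, the probability that some difference of two of them is distorted is at most δ.

Throughout, g and g′ are independent standard Gaussian vectors of suitable length. The first part of the next lemma is a standard fourth moment bound (see [8] for sharper versions). The proof is in Appendix A.

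**Lemma 2.4.** *Fix S and a matrix Q with d columns.*

1. *A quadratic form with positive trace is positive at g with probability at least 1/60. In particular, if $|\|QS\|_F^2-\|Q\|_F^2|>\varepsilon\|Q\|_F^2$, then gQ is distorted with probability at least 1/60.*
2. *If $\|Q\|_F^2\le\Lambda$ and $\|zWQ^T\|>4\varepsilon\sqrt\Lambda\,\|z\|$, then (z,gQ) is bad with probability at least 1/3.*

We also use two published results.

**Theorem 2.5 (Feige [7]).** *If $Y_1,\dots,Y_q$ are independent and non-negative with means at most 1, then $\Pr[\sum Y_i<\sum\mathbb EY_i+1]\ge1/13$.*

**Theorem 2.6 (Althöfer et al. [2]).** *For every integer h ≥ 1, every N-point metric space has a (2h−1)-spanner with $O(N^{1+1/h})$ edges. That is, any two points are joined in this graph by a path of length at most 2h−1 times their distance.*

## 3 Our Techniques

We write each point as one of O(k) centers plus a residual. The distances between centers are preserved by hypothesis. The difficulty lies in the inner products that involve residuals. There are many of them, so some will be badly wrong, and the hypothesis says nothing about the size of those errors. Their expectation may be infinite.

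Linearity supplies the missing control. Suppose the error on one residual exceeds its allowance by a large factor. Then that error remains visible in a random signed sum of many residuals, and such a sum contains the offending residual with a correspondingly large probability. The sum is a single vector chosen independently of S, so the hypothesis applies to it. Lemma 5.2 makes this quantitative. It is in the spirit of Stein's use of random signs to derive weak type inequalities [16].

All our probability estimates therefore have the same form. We design a random test set, and show that every fixed matrix with an unwanted property fails the test with constant probability. The property must then be unlikely.

Each test examines one magnitude of error, and the number of magnitudes is not bounded in terms of k and ε. For products of a residual with a difference of centers, the contributions of the magnitudes decay geometrically, so one mixed test covers them all. Spanners let us treat all pairs of centers with only O(k) test vectors. For products of two residuals, we show that residuals stretched by more than O(1/ε) in squared length carry little total cost. This leaves O(log(1/ε)) magnitudes, and is the only source of the logarithmic loss. The lower bound hides its error at a random one of these magnitudes.

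## 4 A Cluster Decomposition

We need O(k) cells of uniformly small cost, measured against the fractional optimum. The decomposition is used only in the analysis. It is built from a variant of the radii of Mettu and Plaxton [14], and the proof is in Appendix A.

**Lemma 4.1.** *Suppose OPT > 0. Let K = 72k and λ = 8·OPT/k. There are a partition of [n] into cells $I_1,\dots,I_K$, possibly empty, and centers $b_1,\dots,b_K$, possibly repeated, with $\sum_{i\in I_c}\|a_i-b_c\|^2\le\lambda$ for all c.*

Let c(i) be the cell containing i, and define
$$r_i=a_i-b_{c(i)},\qquad\rho_i=\|r_i\|^2,\qquad v_{cl}=b_c-b_l,\qquad u_{ij}=v_{c(i)c(j)}.$$
Let R be the matrix with rows $r_i$, and $R_c$ its restriction to $I_c$. Put Φ = Kλ = 576·OPT. Then $\|R_c\|_F^2\le\lambda$ and $\|R\|_F^2\le\Phi$.

**Lemma 4.2.** *For every fractional k-clustering P, the difference cost(P,AS) − cost(P,A) equals*
$$\tfrac12\sum_{i,j}P_{ij}u_{ij}Wu_{ij}^T+2\sum_{i,j}P_{ij}r_iWu_{ij}^T+\sum_ir_iWr_i^T-\sum_{i,j}P_{ij}r_iWr_j^T.\tag{1}$$
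*Moreover,*
$$\Phi+\sum_{i,j}P_{ij}\|u_{ij}\|^2=O(\mathrm{cost}(P,A)).\tag{2}$$

*Proof.* The difference is $\frac12\sum P_{ij}(a_i-a_j)W(a_i-a_j)^T$. Substitute $a_i-a_j=u_{ij}+r_i-r_j$, and use that $u_{ji}=-u_{ij}$ and that P is symmetric with row sums 1. This gives (1). For (2), use $\|u_{ij}\|^2\le3(\|a_i-a_j\|^2+\rho_i+\rho_j)$ and Φ ≤ 576·cost(P,A). ∎

## 5 Analysis of Oblivious Random Projections

In this section S has the (k+1)-point property with parameters (ε,δ). In Lemmas 5.2 to 5.6 we assume OPT > 0 and use the notation of Section 4. We set
$$t=28\varepsilon,$$
and call an event *rare* if it has probability O(δ). All test vectors are drawn independently of S. We write $\Pr_*$ for probability over the test with S held fixed.

**Lemma 5.1.**

1. *For a fixed set of O(k) points, it is rare that some difference is distorted. For a fixed set of O(k) vectors, it is rare that it contains a bad pair (x,y), where x = y is allowed.*
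2. *Let Z be a random set of O(k) vectors and $\mathcal B$ an event determined by S. If $\Pr_*[Z\text{ contains a bad pair}]=\Omega(1)$ throughout $\mathcal B$, then $\mathcal B$ is rare.*
3. *Let (x,y) be a random pair and N a positive integer. Then $\Pr_*[(x,y)\text{ bad}]\le1/N$, except with probability $O(\lceil N/k\rceil\delta)$.*

*Proof.* (1) Split the points into O(1) blocks of size at most ⌈k/2⌉, and apply the hypothesis to each union of two blocks. For vectors, discard zeros, normalize, and consider the points ±x. For unit vectors,
$$4xWy^T=(x+y)W(x+y)^T-(x-y)W(x-y)^T,\qquad\|x+y\|^2+\|x-y\|^2=4.\tag{3}$$
So if (x,y) is bad, then x+y or x−y is distorted.

(2) By Fubini's theorem, the probability that Z contains a bad pair is both $\Omega(\Pr[\mathcal B])$ and O(δ).

(3) Draw N independent copies of the pair. Applying (1) to batches of k copies, some copy is bad with probability $O(\lceil N/k\rceil\delta)$. For any S violating the claim, some copy is bad with probability at least 1−1/e. ∎

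The next lemma is our main technical tool.

**Lemma 5.2.** *Let I ⊆ [n] satisfy $\sum_{i\in I}\rho_i\le\Lambda$, and let $w_i\ge\rho_i$ be positive numbers. There is a random vector x, with a law depending only on these data and the $r_i$, such that the following holds. For every seminorm ν with $\sum_{i\in I}\nu(r_i)^2\le t^2\Lambda$,*
$$\sum_{i\in I:\ \nu(r_i)>t\sqrt{w_i}}w_i\ \le\ 5\Lambda\cdot\Pr\big[\nu(x)>4\varepsilon\|x\|\big].$$

*Proof.* Let $x=\sum\xi_ir_i/\sqrt{w_i}$, summed over i ∈ I with $w_i\le\Lambda$. The $\xi_i$ are independent. Each is a uniform sign with probability $w_i/\Lambda$, and 0 otherwise.

Let J be the set of i with $\nu(r_i)>t\sqrt{w_i}$, and put $\sigma=\sum_{i\in J}w_i/\Lambda$. The assumption on ν gives σ ≤ 1, so every i ∈ J takes part in the sum defining x. With probability at least $1-e^{-\sigma}\ge0.6\sigma$, some i ∈ J has $\xi_i\ne0$.

Condition on the least such index being i. Then x = ±y + x′, where $y=r_i/\sqrt{w_i}$ and the sign is uniform and independent of x′. We have ‖y‖ ≤ 1, ν(y) > t, and $\mathbb E\|x'\|^2\le\sum_{j\in I}\rho_j/\Lambda\le1$. So ‖x′‖ ≤ 2 with probability at least 3/4. By the triangle inequality, at least one sign gives ν(x) ≥ ν(y). Thus ‖x‖ ≤ 3 and ν(x) > t with conditional probability at least 3/8. The claim follows from t ≥ 12ε and 0.6·3/8 > 1/5. ∎

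We first bound the second term of (1). Define the seminorm
$$\nu_0(z)=\max_c\|zWR_c^T\|/\sqrt\lambda,$$
and call $(c,l)\in[K]^2$ *tame* if $\nu_0(v_{cl})\le t\|v_{cl}\|$.

**Lemma 5.3.** *Outside a rare event, all (c,l) satisfy $\nu_0(v_{cl})=O(\varepsilon\log K)\|v_{cl}\|$, and at most $K^{2/3}$ of them are not tame.*

*Proof.* Say that a set Z of O(k) vectors *passes* if $\nu_0(z)\le4\varepsilon\|z\|$ for all z ∈ Z. Let $g_1,\dots,g_K$ be standard Gaussian vectors. If Z does not pass, then $Z\cup\{g_cR_c:c\in[K]\}$ contains a bad pair with probability at least 1/3, by Lemma 2.4. By Lemma 5.1, not passing is rare for any fixed Z, and hence for any Z drawn independently of S.

Take the edge vectors of a spanner on the distinct centers with $h=\lceil\log_2K\rceil$. There are O(K) of them. If they pass, summing along paths gives the first claim.

Next, sample a set T of $\lceil K^{2/3}\rceil$ indices uniformly with replacement. Let $Z_T$ contain the edge vectors of a 3-spanner on the sampled centers, and the vector from each center to its nearest sampled center. Then $|Z_T|=O(K)$.

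For c ∈ T and any l, the sampled center nearest to $b_l$ is within $\|v_{cl}\|$ of $b_l$ and within $2\|v_{cl}\|$ of $b_c$. So these edges join $b_l$ to $b_c$ by a path of length at most $7\|v_{cl}\|$. If $Z_T$ passes, it follows that (c,l) is tame.

Call c *wild* if some (c,l) is not tame. If more than $K^{1/3}$ indices are wild, then T contains one with probability at least 1−1/e, and in that case $Z_T$ does not pass. So having more than $K^{1/3}$ wild indices is rare. Both indices of a pair that is not tame are wild, which gives the second claim. ∎

**Lemma 5.4.** *Outside a rare event, every fractional k-clustering satisfies $\sum_{i,j}P_{ij}|r_iWu_{ij}^T|=O(\varepsilon)\,\mathrm{cost}(P,A)$.*

*Proof.* Let $\Delta_{cl}$ be the sum of $|r_iWv_{cl}^T|$ over those $i\in I_c$ for which this quantity exceeds $t(\|v_{cl}\|^2+\rho_i)$. Since $\sum_{j\in I_l}P_{ij}\le1$,
$$\sum_{i,j}P_{ij}|r_iWu_{ij}^T|\le t\sum_{i,j}P_{ij}(\|u_{ij}\|^2+\rho_i)+\sum_{c,l}\Delta_{cl}.$$
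By (2), it suffices to show $\sum\Delta_{cl}=O(\varepsilon\Phi)$. Pairs with $v_{cl}=0$ contribute nothing. For the others,
$$\Delta_{cl}\le\frac{\sum_{i\in I_c}(r_iWv_{cl}^T)^2}{t\|v_{cl}\|^2}\le\frac{\lambda\,\nu_0(v_{cl})^2}{t\|v_{cl}\|^2}.$$
By Lemma 5.3, the pairs that are not tame contribute $O(\varepsilon\lambda K^{2/3}\log^2K)=O(\varepsilon\Phi)$.

Now fix (c,l) with $v=v_{cl}\ne0$, and an integer s ≥ 0. For $i\in I_c$, put
$$m_i=\|v\|^2+\rho_i,\qquad w_i=4^sm_i^2/\|v\|^2\ge4^sm_i.$$
Let $x_{cls}$ be the vector from Lemma 5.2 for $I=I_c$ and Λ = λ. If (c,l) is tame, the seminorm $\nu(z)=|zWv^T|/\|v\|$ meets the assumption of that lemma. Hence
$$\sum_{i\in I_c:\ |r_iWv^T|>2^stm_i}4^sm_i\le5\lambda\Pr\nolimits_*[(x_{cls},v)\text{ bad}].$$
Each term of $\Delta_{cl}$ lies in $(2^stm_i,2^{s+1}tm_i]$ for some s ≥ 0. So, for tame pairs,
$$\Delta_{cl}\le20t\lambda\sum_{s\ge0}2^{-s-1}\Pr\nolimits_*[(x_{cls},v_{cl})\text{ bad}].$$

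Choose (c,l) uniformly from $[K]^2$ and s with probability $2^{-s-1}$, and form the pair $(x_{cls},v_{cl})$. Use (0,0) if $v_{cl}=0$. By Lemma 5.1(3), outside a rare event this pair is bad with probability at most 1/K. The tame pairs then contribute at most $20t\lambda K^2/K=20t\Phi$. ∎

We turn to the last two terms of (1). Let q = ⌈1/ε⌉. Put $f_i=\|r_iS\|^2$ if $\|r_iS\|^2>4q\rho_i$, and $f_i=0$ otherwise. The next two lemmas are trivial if R = 0. Otherwise we discard indices with $r_i=0$, and let π be the distribution $\pi_i=\rho_i/\|R\|_F^2$.

**Lemma 5.5.** *Outside a rare event, $|\sum_ir_iWr_i^T|\le\varepsilon\|R\|_F^2$ and $\sum_if_i\le4\varepsilon\|R\|_F^2$.*

*Proof.* The first claim follows from Lemmas 2.4(1) and 5.1(2), with test vector gR.

Fix S for which the first claim holds and the second fails. For i drawn from π, let $Y=\|r_iS\|^2/\rho_i$. Then
$$\mathbb EY\le1+\varepsilon,\qquad\mathbb E[Y\mathbf 1_{Y>4q}]>4\varepsilon,\qquad\Pr\nolimits_*[Y>4q]\le\frac1{2q}\le\frac\varepsilon2.$$
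Therefore $\mathbb E[Y\mid Y\le4q]\le(1-3\varepsilon)/(1-\varepsilon/2)\le1-2\varepsilon$.

Draw q independent indices from π, and let Q have the corresponding rows $r_i/\|r_i\|$. With probability at least 1/2, all q values of Y are at most 4q. Conditioned on this they remain independent. Theorem 2.5 then shows that, with conditional probability at least 1/13,
$$\|QS\|_F^2<(1-2\varepsilon)q+1\le(1-\varepsilon)\|Q\|_F^2.$$
So gQ is distorted with probability at least 1/(26·60). Its law does not depend on S, and Lemma 5.1(2) applies. ∎

**Lemma 5.6.** *With probability 1−O(δ log(1/ε)), every fractional k-clustering satisfies $\sum_{i,j}P_{ij}|r_iWr_j^T|=O(\varepsilon\Phi)$.*

*Proof.* Write $M_{ij}=|r_iWr_j^T|$. By symmetry, it suffices to sum over $\Pi=\{(i,j):\rho_i\le\rho_j\}$. Let D be the least non-negative integer with $2^Dt\ge4q+1$, so that D = O(log(1/ε)). For (i,j) ∈ Π,
$$M_{ij}\le\tfrac12\big(\|r_iS\|^2+\|r_jS\|^2+\rho_i+\rho_j\big)\le2^Dt\rho_j+\tfrac12(f_i+f_j).$$
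By Lemma 5.5, replacing $M_{ij}$ by $\tilde M_{ij}=\min(M_{ij},2^Dt\rho_j)$ changes the sum by at most 4εΦ.

Define $\nu_1(z)=\|zWR^T\|/\sqrt\Phi$ and $h_j=\nu_1(r_j)/(t\|r_j\|)$, so that
$$\sum_iM_{ij}^2=t^2h_j^2\rho_j\Phi.\tag{4}$$
We establish three estimates, none of which involves P.

*First estimate.* Outside a rare event,
$$\sum_j\nu_1(r_j)^2\le t^2\Phi.\tag{5}$$
If (5) fails, the quadratic form $g\mapsto\nu_1(gR)^2-16\varepsilon^2\|gR\|^2$ has positive trace. By both parts of Lemma 2.4, the pair (gR, g′R) is then bad with probability at least 1/180. Lemma 5.1(2) applies.

*Second estimate.* For 0 ≤ s ≤ D, let $x_s$ be the vector from Lemma 5.2 for all indices, with Λ = Φ and $w_j=4^s\rho_j$. Given (5), that lemma and Lemma 2.4(2) yield
$$\sum_{j:\,h_j>2^s}4^s\rho_j\le5\Phi\Pr\nolimits_*[\nu_1(x_s)>4\varepsilon\|x_s\|]\le15\Phi\Pr\nolimits_*[(x_s,gR)\text{ bad}].$$
Choose s uniformly and apply Lemma 5.1(3) with N = k(D+1). Except with probability O((D+1)δ),
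$$\sum_{s=0}^D\ \sum_{j:\,h_j>2^s}4^s\rho_j\le\frac{15\Phi}k.\tag{6}$$

*Third estimate.* For each j and 0 ≤ s ≤ D, let $x_{js}$ be the vector from Lemma 5.2 for $I=\{i:\rho_i\le\rho_j\}$, with Λ = Φ and $w_i=4^s\rho_j$. If $h_j\le1$, then by (4) the seminorm $z\mapsto|zWr_j^T|/\|r_j\|$ meets the assumption of that lemma. Hence
$$\sum_{i\in I:\ M_{ij}>2^st\rho_j}4^s\rho_j\le5\Phi\Pr\nolimits_*[(x_{js},r_j)\text{ bad}].$$
Multiply by $\rho_j\le\pi_j\Phi$. Choose j from π and s uniformly, and apply Lemma 5.1(3) with N = k(D+1). Except with probability O((D+1)δ),
$$\sum_{s=0}^D\ \sum_{\substack{(i,j)\in\Pi:\ h_j\le1\\ M_{ij}>2^st\rho_j}}4^s\rho_j^2\le\frac{5\Phi^2}k.\tag{7}$$

Now fix any P, and split Π into four classes.

- **$h_j\le1$ and $M_{ij}\le t\rho_j$.** The column sums of P are at most 1, so $\sum P_{ij}\tilde M_{ij}\le t\Phi$.
- **$h_j\le1$ and $M_{ij}>t\rho_j$.** Take the largest s ≤ D with $M_{ij}>2^st\rho_j$. Then $\tilde M_{ij}\le2^{s+1}t\rho_j$, and (7) gives $\sum\tilde M_{ij}^2\le20t^2\Phi^2/k$.
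- **$1<h_j\le2^D$.** Take s with $2^s<h_j\le2^{s+1}$. Then (4) and (6) give $\sum\tilde M_{ij}^2\le60t^2\Phi^2/k$.
- **$h_j>2^D$.** By (6), $\sum P_{ij}\tilde M_{ij}\le2^Dt\sum_{j:h_j>2^D}\rho_j\le15t\Phi$.

In the two middle classes, the Cauchy-Schwarz inequality and $\|P\|_F^2\le k$ give $\sum P_{ij}\tilde M_{ij}=O(t\Phi)$. ∎

**Theorem 5.7.** *There is an absolute constant C with the following property. Let k ≥ 1 and 0 < ε ≤ 1/4, and let S be any random d×m matrix having the (k+1)-point property with parameters (ε,δ). Then for every n and every n×d matrix A, with probability at least 1−Cδ log(1/ε),*
$$|\mathrm{cost}(P,AS)-\mathrm{cost}(P,A)|\le C\varepsilon\cdot\mathrm{cost}(P,A)$$
*holds for all fractional k-clusterings P. In particular, AS is a (Cε,k)-means cost preserving sketch.*

*Proof.* Suppose first that OPT = 0. An optimal P is then block diagonal, with one block for each distinct point. A doubly stochastic block has squared Frobenius norm at least 1. So there are at most k distinct points, and the hypothesis preserves all their distances.

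Otherwise, we bound the four terms of (1). By Lemma 5.1(1), outside a rare event no $v_{cl}$ is distorted. The first term is then at most $\frac\varepsilon2\sum P_{ij}\|u_{ij}\|^2$ in absolute value. Lemmas 5.4, 5.5 and 5.6 bound the other three terms. Equation (2) and a union bound finish the proof. ∎

**Corollary 5.8.** *For a large enough absolute constant C′, let $\gamma=\delta/(C'k^2\log\frac1\varepsilon)$. Every (ε/C′,γ)-JL matrix gives an (ε,k)-means cost preserving sketch of any fixed input with probability at least 1−δ. Hence every construction of (ε,γ)-JL matrices with $O(\varepsilon^{-2}\log\frac1\gamma)$ columns gives such a sketch with*
$$m\in O\left(\frac{\log(k/\delta)+\log\log(1/\varepsilon)}{\varepsilon^2}\right).$$

*Proof.* A union bound over $\binom{k+1}2\le k^2$ pairs gives the (k+1)-point property with parameters $(\varepsilon/C',k^2\gamma)$. Apply Theorem 5.7. ∎

## A Omitted Proofs

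*Proof of Lemma 2.4.* After diagonalizing, the form minus its trace is $X=\sum\mu_i(g_i^2-1)$. It suffices to show Pr[X ≥ 0] ≥ 1/60, and we may assume X is not identically zero. Since $\mathbb E(g_i^2-1)^2=2$ and $\mathbb E(g_i^2-1)^4=60$, we have $\mathbb EX^4\le15(\mathbb EX^2)^2$. As X has mean zero, the Cauchy-Schwarz and Hölder inequalities give
$$\Pr[X\ge0]\ge\frac{(\mathbb EX_+)^2}{\mathbb EX^2}=\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge\frac1{60}.$$
For the special case, use the form with matrix $Q(\pm W-\varepsilon I)Q^T$.

For the second part, $zW(gQ)^T$ is a centered Gaussian with standard deviation greater than $4\varepsilon\sqrt\Lambda\|z\|$. Its absolute value exceeds $2\varepsilon\sqrt\Lambda\|z\|$ with probability at least 0.6. By Markov's inequality, $\|gQ\|>2\sqrt\Lambda$ has probability at most 1/4. Finally, 0.6 − 1/4 > 1/3. ∎

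*Proof of Lemma 4.1.* Put $\lambda_0=\mathrm{OPT}/k$ and $d_{ij}=\|a_i-a_j\|$. Define $\tau_j>0$ by
$$\sum_i(\tau_j-d_{ij})_+^2=\lambda_0.$$
The term i = j shows $\tau_j^2\le\lambda_0$. The triangle inequality gives $\tau_j+d_{jl}-d_{il}\ge\tau_j-d_{ij}$ for all i, and hence $\tau_l\le\tau_j+d_{jl}$.

We first bound $\Psi=\sum_j\tau_j^2$. Let $G_{ij}=(\min(\tau_i,\tau_j)-d_{ij})_+^2$. Then $G_{ij}\le\tau_j^2$ and $\sum_iG_{ij}\le\lambda_0$, so $\|G\|_F^2\le\lambda_0\Psi$. Also,
$$\tau_i\le\min(\tau_i,\tau_j)+d_{ij}\le\sqrt{G_{ij}}+2d_{ij},$$
so $\tau_i^2\le2G_{ij}+8d_{ij}^2$. Summing against an optimal P gives
$$\Psi\le2\sqrt{k\lambda_0\Psi}+16\,\mathrm{OPT}\le\Psi/2+18\,\mathrm{OPT}.$$
Thus $\Psi\le36k\lambda_0$.

Scan the points in order of increasing $\tau_j$. Select $a_j$ as a center unless an earlier center is within distance $2\tau_j$. The sets $B_j=\{i:d_{ij}<\tau_j\}$ of the selected points are disjoint, and each satisfies
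$$\lambda_0=\sum_{i\in B_j}(\tau_j-d_{ij})^2\le\sum_{i\in B_j}\tau_i^2.$$
So there are at most 36k centers. Assign each point to its nearest center. Point i then costs at most $4\tau_i^2\le4\lambda_0$, and the total cost is at most $144k\lambda_0$.

For each center, add its points to a cell one at a time. Close the cell and start a new one as soon as its cost exceeds $4\lambda_0$. Every cell costs at most $8\lambda_0=\lambda$. There are at most 36k closed cells and at most 36k others. ∎

## B A Lower Bound for General JL Distributions

This section concerns what the JL guarantee implies by itself. Particular distributions can do better, as Appendix C shows.

**Theorem B.1.** *There is an absolute constant $c_0>0$ with the following property. Let 0 < η ≤ ε, let h ≥ 1 be an integer, and suppose $L=\lfloor\log_2\frac1{10h\varepsilon}\rfloor\ge1$. For all large n, there is a random n×n matrix S that is (η,γ)-JL with*
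$$\gamma=2h^2/L+5\exp(-c_0h\eta^2/\varepsilon^2),$$
*such that, with probability at least 0.99, AS is not an (ε,2h+1)-means cost preserving sketch of $A=I_n$ for any offset.*

*Proof.* Choose p uniformly from $\{5\varepsilon2^s:1\le s\le L\}$, so that 5ε ≤ p ≤ 1/(2h). Given p, let V be an n×h matrix with independent entries, each a uniform sign with probability p and 0 otherwise. Put
$$\beta=\frac{5\varepsilon}{hp}\le\frac1h,\qquad W=\beta\big(VV^T-\mathrm{diag}(VV^T)\big).$$
The diagonal entries of $VV^T$ are at most h, so $W\succeq-I$. Let $S=(I+W)^{1/2}$.

*The JL property.* Fix a unit vector x, and call coordinate i *large* if $x_i^2>p/h$. The probability that V has a non-zero row at some large coordinate is at most
$$\frac1L\sum_i\ \sum_{p<hx_i^2}hp\le\frac1L\sum_i2h^2x_i^2=\frac{2h^2}L.$$
Let y be x with its large coordinates set to zero. Outside the event above,
$$xWx^T=yWy^T=\frac{5\varepsilon}h\sum_{l=1}^h(X_l^2-\sigma_l),$$
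where $X_l=p^{-1/2}\sum_iy_iV_{il}$ and $\sigma_l=p^{-1}\sum_iy_i^2V_{il}^2$.

Given p, the variable $h\sigma_l$ is a sum of independent variables in [0,1] with total mean at most h. By the Chernoff bound, some $\sigma_l$ exceeds 2 with probability at most $he^{-h/3}\le3e^{-h/6}$.

Condition on a support of V for which all $\sigma_l\le2$. The $X_l$ are then independent Rademacher sums with variances $\sigma_l$. So the variables $X_l^2-\sigma_l$ are independent and centered, with sub-exponential norm O(1). Bernstein's inequality [6] bounds the probability of $|yWy^T|>\eta$ by $2\exp(-c_0h\eta^2/\varepsilon^2)$. Taking $c_0\le1/6$ gives the stated γ.

*Failure for k-means.* Since tr W = 0, every partition P has cost(P,AS) = cost(P,A) − tr(PW). Also cost(P,A) ≤ n. A sketch with offset κ would therefore satisfy |κ − tr(PW)| ≤ εn for all partitions into at most 2h+1 clusters.

Let $P_0$ have a single cluster. Then $\mathrm{tr}(P_0W)\le\|\mathbf 1V\|^2/n$, where $\mathbf 1$ is the all-ones vector, and the right side has expectation at most 1.

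Let $P_1$ have one cluster for each of the 2h possible rows of V with exactly one non-zero entry, and one cluster for all other indices. A cluster C of the first kind contributes β(|C|−1) to $\mathrm{tr}(P_1W)$. The last cluster contributes at least −1. By the law of large numbers, the fraction of indices in clusters of the first kind tends to $hp(1-p)^{h-1}\ge hp/2$. So, with probability tending to 1 as n grows,
$$\mathrm{tr}(P_1W)-\mathrm{tr}(P_0W)\ge(2.5\varepsilon-o(1))n>2\varepsilon n.$$
No offset works for both partitions. ∎

Fix any constant $C_0\ge1$, and apply the theorem with $\varepsilon=C_0\eta$, $h=\lceil C_0^2c_0^{-1}\ln\ln\frac1\eta\rceil$ and k = 2h+1. As η → 0, a union bound gives the (k+1)-point property with parameters (η,δ), where
$$\delta=O_{C_0}\!\left(\frac{(\log\log(1/\eta))^4}{\log(1/\eta)}\right).$$
Yet the sketch fails at distortion $C_0\eta$ with probability 0.99. So the logarithm in Theorem 5.7 is optimal up to a power of log log(1/ε). In terms of dimension, the bounds match up to a constant.

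**Corollary B.2.** *Let ε be sufficiently small, $k\ge\ln\ln\frac1\varepsilon$, and γ ≤ 1/2. Suppose every (η,γ)-JL matrix gives an (ε,k)-means cost preserving sketch of every fixed input with probability at least 1/2. Then*
$$\frac{\log(1/\gamma)}{\eta^2}\in\Omega\left(\frac{\log k+\log\log(1/\varepsilon)}{\varepsilon^2}\right).$$

*Proof.* The matrix $\sqrt{1+\eta}\,I$ shows that u = ε/η ≥ 1. Put $H=u^2\ln\frac1\gamma$, so that $H\ge u^2\ln2$.

Multiply one uniformly random coordinate of $\mathbb R^k$ by $\sqrt{1+2\varepsilon}$. A unit vector has at most 2u coordinates with $2\varepsilon x_i^2>\eta$, so this map is (η,2u/k)-JL. It always fails on the input consisting of the origin and the k standard basis vectors. Hence γ < 2u/k, and $\ln k\le\ln(2u)+\ln\frac1\gamma=O(H)$.

Next, let $h=\lceil5H/c_0\rceil=O(H)$. Then $5\exp(-c_0h/u^2)\le5\gamma^5\le\gamma/2$. Suppose $H\le c_1\ln\ln\frac1\varepsilon$ for a small enough constant $c_1\le1/2$. Then 2h+1 ≤ k and, for small ε,
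$$\gamma\ge e^{-H}\ge(\ln\tfrac1\varepsilon)^{-1/2}\ge4h^2/L.$$
Theorem B.1 now gives an (η,γ)-JL matrix that contradicts the assumption. ∎

## C A Remark on Moment Bounds

When moments are available, the decomposition of Section 4 gives a short proof with no logarithmic loss.

**Theorem C.1.** *Suppose that, for some p ≥ 2, every unit vector x satisfies $\mathbb E\,|\|xS\|^2-1|^p\le\varepsilon^p\delta/k^2$. Then the conclusion of Theorem 5.7 holds with probability at least 1−δ, for a suitable absolute constant C.*

*Proof.* Let $F(x,y)=(|xWy^T|-\varepsilon\|x\|\|y\|)_+$. For unit x, we have $F(x,x)^2\le\varepsilon^{2-p}|xWx^T|^p$. For unit x and y, (3) gives $4F(x,y)\le F(x+y,x+y)+F(x-y,x-y)$. By Minkowski's inequality and homogeneity, all x and y satisfy
$$\mathbb EF(x,y)^2\le\frac{\varepsilon^2\delta}{k^2}\|x\|^2\|y\|^2.$$

The case OPT = 0 follows as before, using Markov's inequality and a union bound over pairs. Otherwise write $\hat v=v/\|v\|$, with $\hat0=0$, and define Ξ ≥ 0 by
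$$\Xi^2=\sum_{c,l}F(\hat v_{cl},\hat v_{cl})^2+\frac1\Phi\sum_{i,l}F(r_i,\hat v_{c(i)l})^2+\Big(\frac1\Phi\sum_iF(r_i,r_i)\Big)^2+\frac k{\Phi^2}\sum_{i,j}F(r_i,r_j)^2.$$
Then $\mathbb E\Xi^2\le(K^2+K+1+k)\varepsilon^2\delta/k^2$. So Ξ = O(ε) with probability at least 1−δ.

Let $U=\sum P_{ij}\|u_{ij}\|^2$. By the Cauchy-Schwarz inequality, the four sums in (1) have absolute value at most ε+Ξ times U, $\sqrt{U\Phi}$, Φ and Φ, respectively. Now apply (2). ∎

Kane and Nelson [10, proof of Theorem 13 in the arXiv version] construct matrices with $\mathbb E|\|xS\|^2-1|^p\le\varepsilon^p\gamma$ for an even p. These have $O(\varepsilon^{-2}\log\frac1\gamma)$ columns and $O(\varepsilon^{-1}\log\frac1\gamma)$ non-zero entries per row. By Theorem C.1, they preserve the cost of all fractional k-clusterings in $O(\varepsilon^{-2}\log\frac k\delta)$ dimensions, using $O(\varepsilon^{-1}\log\frac k\delta)$ operations per non-zero entry of A.
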